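# Fibonacci Ladders: Tight Approximation Ratios for Fair Bubble Sort

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair Bubble Sort (FBS) reduces the correlation between a ranking and a continuous protected attribute by repeatedly making the cheapest adjacent swap that improves fairness. Ferrara, Vitale, Miyauchi and Bonchi proved it optimal for the unweighted Kemeny distance. They conjectured that it is a 2-approximation for the score-weighted distance when the scores are $1,\dots,n$. We refute this conjecture and determine the true ratio. On instances that need $K$ swaps, it is $\Theta(\min\{\sqrt K,\sqrt n,n^2/K\})$, and hence $\Theta(\sqrt n)$ overall. For arbitrary scores whose largest and smallest gaps have ratio at most $\rho$, it is $\Theta(\rho/\log\rho)$. With arbitrary scores, a perfectly correlated attribute and the strictest fairness requirement, it is exponential in $n$, with exact base $((1+\sqrt5)/2)^{1-1/\sqrt2}\approx1.151$. These lower bounds hold for every tie-breaking rule. They all use one gadget, in which a few items at Fibonacci distances hide many cheap swaps from the algorithm.

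## 1 Introduction

Rankings of people are often expected to be neutral with respect to a numerical attribute, such as age or income. Ferrara et al. [1] formalize this as *Continuous Pairwise Parity* (CPP), a bound on the Kendall correlation between position and attribute. Their algorithm, Fair Bubble Sort, starts from the score-based ranking and swaps neighbours until the bound is met. When all inverted pairs cost the same, its output is optimal.

Less is known when an inverted pair costs the gap between its two scores. The general guarantee in [1] is the *weight spread* $\rho=w_{\max}/w_{\min}$, which is $n-1$ for integer scores. One integer family, with perfectly correlated attributes and $n$ a power of two, has asymptotic ratio at most $1.21$. Exhaustive tests for $n\le9$ and integer programs for $n\le100$ found no ratio above about $1.46$. This led to the conjecture that, for integer scores, the ratio is below 2 for every attribute and every threshold [1, Section 6].

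The intuition offered for the conjecture is that the greedy rule spreads displacement over many items, since an item becomes expensive to move once it has travelled far. We show that such items can also stand in the way of cheap swaps. Two items that arrive at a boundary from opposite sides form a pair whose cost is about the *sum* of the distances they travelled. Before FBS is willing to pay this sum, it brings in a third item from further away, and the boundary becomes more expensive still. The distances can grow like the Fibonacci numbers, so logarithmically many items suffice to keep the boundary closed.

**Paper Contributions.** Our results are the following.

1. We introduce the *Fibonacci ladder* (Lemma 1). It gives a counterexample to the conjecture with 290 items that can be checked by hand.
2. For integer scores, we determine the worst-case ratio of FBS, up to an absolute constant, for every list length $n$ and every number of swaps $K$ (Theorem 1).
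3. For arbitrary scores, we improve the weight-spread guarantee by a logarithmic factor and show that the new bound is tight (Theorem 2). For unrestricted pair weights, the original guarantee is tight (Proposition 3).
4. For arbitrary scores, perfect correlation and the strictest threshold, we determine the exact exponential growth rate of the ratio (Theorem 3).

| Weights | Known from [1] | Worst-case ratio of FBS |
|---|---|---|
| Integer scores | at most $n-1$; conjectured below $2$ | $\Theta(\sqrt n)$ |
| Arbitrary scores, spread at most $\rho$ | at most $\rho$ | $\Theta(\rho/\log\rho)$ |
| Arbitrary pair weights, spread at most $\rho$ | at most $\rho$ | $\rho$ (supremum) |

## 2 Related Work

**Fair Ranking.** CPP builds on pairwise notions of fairness [2, 3]. For categorical attributes, greedy algorithms are exact in several settings, including prefix upper bounds on disjoint groups [4] and the closest top-$k$ fair ranking in Kendall distance [5]. The closest work to ours is [1], from which we take the problem, the algorithm, the count of its swaps, and the lower bound LP on the optimum. That paper also outlines a route to the factor 2 through the Diaconis–Graham inequality [6], leaving open an anti-concentration property of the displacements. Our examples show that this route cannot be completed.

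**Limits of Local Rules.** In token swapping, lower bounds are known for locally optimal algorithms [7], including bounds in terms of a weight ratio [8]. There, the final arrangement is prescribed. On perfectly correlated integer instances, FBS merges reversed blocks [1], which resembles complete-linkage clustering on a line. That method has a constant ratio for the maximum cluster diameter [9]. These objectives differ from ours, and we use none of these results.

**The Remaining Gap.** We know of no published lower bound of 2 or more for FBS, nor of a published general upper bound better than the weight spread.

## 3 Preliminaries

Label the items $1,\dots,n$ in decreasing order of score, so that the score-based ranking $r_s$ is the identity. A ranking $r$ puts item $i$ at position $r(i)$. The scores $s(i)$ are distinct, and so are the attribute values $a(i)$. We place item $i$ at the coordinate $x_i=-s(i)$, so that $x_1<\dots<x_n$. The *distance* between two items always refers to these coordinates. *Integer scores* means $x_i=i$, up to translation.

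**Weighted Kemeny distance.** The weight of a pair is $w_{ij}=|x_i-x_j|$. A pair $i<j$ is *inverted* in $r$ if $j$ precedes $i$. The cost $d(r)$ is the total weight of the inverted pairs. We omit the normalization of [1], which cancels in all ratios.

**Continuous Pairwise Parity.** Let $N_\nearrow(r)$ count the pairs in which the item of smaller attribute comes first. The *imbalance* is $\Delta(r)=|2N_\nearrow(r)-\binom n2|$, and the fairness is $\phi(r)=1-\Delta(r)/\binom n2$. As in [1], a threshold $\psi\in[0,1]$ is converted into
$$\Delta^*=\max\left\{\left\lfloor(1-\psi)\tbinom n2\right\rfloor,\ \tbinom n2\bmod 2\right\}.$$

**Problem 1.** Minimize $d(r)$ over the rankings with $\Delta(r)\le\Delta^*$.

We write $d^*$ for the optimum. Call a pair $i<j$ *good* if $a(i)<a(j)$, and let $N=N_\nearrow(r_s)$ be the number of good pairs. Reversing the attribute order if necessary, we assume $N\ge\frac12\binom n2$. An instance is *all-ascending* if every pair is good.

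Put $K=\lceil(\Delta(r_s)-\Delta^*)/2\rceil$ and assume $K\ge1$. At the strictest threshold,
$$\psi=1\quad\Longrightarrow\quad K=N-\left\lceil\tfrac12\tbinom n2\right\rceil.\tag{1}$$

**Fair Bubble Sort.** An *ascent* of a ranking is a pair $(u,v)$ with $u$ immediately before $v$ and $a(u)<a(v)$. Starting from $r_s$, FBS swaps an ascent of minimum weight, $K$ times. Let $c_k$ be the weight of its $k$-th swap and $d_{\rm FBS}$ the cost of its output. Let $w_{(1)}\le w_{(2)}\le\cdots$ be the weights of the good pairs, and put $\mathrm{LP}=\sum_{k\le K}w_{(k)}$.

The following facts are essentially contained in [1].

**Observation 1 (Basic properties).**

(a) During FBS, every ascent is a good pair that has not yet been swapped. Once an item precedes an item of smaller attribute, it does so forever. Thus the inverted pairs are exactly the swapped pairs, and $d_{\rm FBS}=\sum_{k\le K}c_k$.

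(b) If a good pair $(i,j)$ is not inverted, the segment of the ranking from $i$ to $j$ contains an ascent.

(c) A ranking with exactly $K$ inversions, all good, is feasible. Moreover, $d^*\ge\mathrm{LP}$.

(d) Suppose that disjoint intervals of items, each of diameter at most $h$, contain at least $K$ good pairs in total. Then $d^*\le Kh$.

The next observation lets us prescribe $K$ while keeping $\psi=1$.

**Observation 2 (Tuning the imbalance).** Consider a set of constraints of the form $a(u)<a(v)$. Suppose two attribute orders satisfy them and have $N_1$ and $N_2$ good pairs. Then every integer between $N_1$ and $N_2$ is the number of good pairs of some order satisfying the constraints.

**Remark.** In [1], ties go to the leftmost ascent. Our upper and lower bounds hold for every *execution*, that is, for every way of breaking ties. For the analysis, we continue an execution beyond its $K$-th swap until no ascent remains. We write $\sigma_T$ for the first ranking of this continued execution that has no ascent of weight at most $T$. All inversions of $\sigma_T$ have weight at most $T$.

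## 4 Method

Let $F_1=F_2=1$, $F_3=2,\dots$ be the Fibonacci numbers, and let $\gamma=(1+\sqrt5)/2$. Partition the items into intervals, called *cells*. If one cell ends at $p$ and another starts at $p+1$, we call $p$ a *cut*. A swap is *crossing* if its items belong to different cells.

**Definition 1 (Fibonacci ladder).** A ladder of height $t\ge3$ and unit $b>0$ at the cut $p$ consists of items $z_2,\dots,z_t$, called *rungs*, with the following properties.

- **(L1)** For even $k$, the rung $z_k$ belongs to the cell ending at $p$ and has coordinate $x_p-bF_k$. It has the smallest attribute among the items of its cell within distance $bF_k$ of it.
- **(L2)** For odd $k$, the rung $z_k$ belongs to the cell starting at $p+1$ and has coordinate $x_{p+1}+bF_k$. It has the largest attribute among the items of its cell within distance $bF_k$ of it.
- **(L3)** Every good pair $(i,j)$ with $i\le p<j$ has $w_{ij}>b$. If also $i\le z_2$, then $w_{ij}>2b$.

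The rung $z_k$ travels to the cut by swaps of weight at most $bF_k$. Once $z_{k-2}$ and $z_{k-1}$ have arrived, crossing the cut costs more than $b(F_{k-2}+F_{k-1})=bF_k$, so $z_k$ arrives before the cut is crossed. Condition (L3) starts this process.

**Lemma 1 (Ladder Lemma).** If every cut has a ladder of height $t$ and unit $b$, then the first crossing swap of any continued execution has weight greater than $bF_{t+1}$.

**The standard order.** Call an item *plain* if it is not a rung. The *standard order* on a set of items lists them, from smallest to largest attribute, as follows:

1. the even rungs, by increasing index;
2. the plain items, by decreasing index;
3. the odd rungs, by increasing index.

Within a cell, this order satisfies (L1) and (L2), because $F_{k+2}>2F_k$ for $k\ge2$. Each of its good pairs has an even rung on the left or an odd rung on the right. With integer scores and $b=1$, the rungs $z_2,\dots,z_t$ therefore account for at most
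$$\sum_{k=2}^t\min\{F_k,\theta\}\le\sqrt\theta\sum_{k=2}^t\sqrt{F_k}\le6\sqrt{F_t\theta}\tag{2}$$
good pairs of weight at most $\theta$ inside cells. The last step uses $F_{k-1}\le\frac23F_k$ for $k\ge3$.

**Two-cell instances.** Take integer scores and a single cut $p$, and write $L_i=p-i$ and $R_j=p+1+j$ for $i,j\ge0$. The rungs are $L_{F_k}$ for even $k$ and $R_{F_k}$ for odd $k$, where $2\le k\le t$. Give $R_0$ the smallest attribute of all, and put the other items of each cell in standard order.

No good pair has $R_0$ on its right, so (L3) holds with $b=1$. Lemma 1 thus applies however the attribute orders of the two cells are interleaved.

**A counterexample with 290 items.** Take the two-cell instance with $n=290$, $p=145$, $t=12$ and $\psi=1$. Put the whole left cell below $R_1,\dots,R_{144}$ in attribute.

The good pairs inside cells form twelve families, one for each rung and one for $R_0$. Each family has weights $1,2,\dots,m$, where $m$ takes the values
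$$1,3,8,21,55,144;\qquad 1,4,12,33,88;\qquad144.$$
These are 514 pairs. Another $145\cdot144$ good pairs cross the cut. By (1), $K=21394-20953=441$.

By Lemma 1, the first crossing swap costs more than $F_{13}=233$. It therefore comes after all 514 swaps inside cells. So FBS pays at least the sum of the 441 smallest of their weights. This sum is obtained by truncating the two longest families at 107 and 108, which gives
$$d_{\rm FBS}\ge18044.$$

All pairs $i\le R_0<j$ are good. Sort the items by the key $i+29.5$ for $i\le R_0$, and by the key $i$ otherwise. This inverts $w$ such pairs of each weight $w\le29$, for a total of 435. The 30 such pairs of weight 30 are now disjoint and adjacent, and we swap six of them. By Observation 1(c),
$$d^*\le\sum_{w=1}^{29}w^2+6\cdot30=8735.$$
Hence $d_{\rm FBS}>2.06\,d^*$, and the conjecture is false.

Observations 1 and 2 and Lemma 1 are proved in Appendix A.

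## 5 Tight Ratio of FBS for Integer Scores

The analysis has three ingredients: (i) a bound on each individual swap (Lemma 2); (ii) a lower bound from a single ladder when $K$ is small (Proposition 1); and (iii) a way to keep many cuts closed at once when $K$ is large (Proposition 2).

**Lemma 2 (Square law).** For integer scores, $c_k\le\min\{k,\ n-1,\ 78\,w_{(k)}^2\}$ for every $k\le K$.

The reason is that an expensive ascent is accompanied by many inversions of large weight. If all ascents are expensive enough, these inversions outnumber the cheap pairs that remain blocked.

**Proposition 1 (Few swaps).** There is an absolute constant $K_0$ such that, whenever $K_0\le K\le n/5$, some integer instance with these values of $n$ and $K$, and with $\psi=1$, satisfies
$$d_{\rm FBS}\ge K^2/392\qquad\text{and}\qquad d^*\le4K^{3/2}.$$

For larger $K$ we use many short cells. A ladder protects its cut only up to the length of a cell. Beyond that scale, a procession of items with very small attributes moves through the list, and each cut always has one of them waiting at it.

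**Proposition 2 (Many swaps).** Whenever $n/5\le K\le n^2/10^6$, some integer instance with these values of $n$ and $K$, and with $\psi=1$, satisfies
$$d_{\rm FBS}=\Omega(Kn)\qquad\text{and}\qquad d^*=O\big(K\max\{\sqrt n,K/n\}\big).$$

**Theorem 1 (Tight ratio for integer scores).** There is an absolute constant $c>0$ with the following property. Let $1\le K\le\lfloor\frac12\binom n2\rfloor$ and
$$B(n,K)=\min\left\{\sqrt K,\ \sqrt n,\ n^2/K\right\}.$$

(i) On every integer instance with these values of $n$ and $K$, every execution satisfies $d_{\rm FBS}\le9B(n,K)\,\mathrm{LP}\le9B(n,K)\,d^*$.

(ii) On some such instance with $\psi=1$, every execution satisfies $d_{\rm FBS}\ge c\,B(n,K)\,d^*$.

The worst order, $\sqrt n$, is attained throughout the range $n\le K\le n^{3/2}$. The theorem can also be read in terms of the fairness gained by FBS, which is $\eta=2K/\binom n2$. For a fixed gain and large $n$, the worst-case ratio is $\Theta(1/\eta)$. So FBS is a constant-factor approximation for large corrections, while the conjecture fails for every sufficiently small fixed correction.

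Appendix B contains the proofs.

## 6 Tight Ratio of FBS for Arbitrary Scores

For arbitrary scores, the upper bounds rest on a converse to the Ladder Lemma: an obstruction cannot grow faster than the Fibonacci numbers.

**Lemma 3 (Fibonacci growth).** Partition the items into classes of diameter at most $E$. Let $(i,j)$ be a good pair with $w_{ij}\le E$ that is not inverted before the $k$-th swap. Suppose that the items swapped with $i$ or $j$ before that swap lie in $m$ classes. Then $c_k\le3E\,F_{m+3}$.

**Lemma 4 (Exponential law).** If the scores are scaled so that $w_{\min}=1$, then $c_k\le2^{9w_{(k)}}$ for every $k\le K$.

**Theorem 2 (Tight ratio in the weight spread).** Let $\rho\ge4$. On every instance whose score gaps have spread at most $\rho$, every execution satisfies
$$d_{\rm FBS}\le\frac{9\rho}{\log_2\rho}\,d^*.$$
On some all-ascending instance with spread at most $\rho$ and $\psi=1$, every execution has ratio $\Omega(\rho/\log\rho)$.

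Our last theorem concerns all-ascending instances with $\psi=1$. This is the configuration in which [1] obtains the constant $1.21$ for integer scores and $n$ a power of two.

**Theorem 3 (Exact exponential rate).** Let $\Gamma=\gamma^{1-1/\sqrt2}\approx1.151$. On all-ascending instances with $n$ items, arbitrary scores and $\psi=1$, every execution has ratio $O(n^3\Gamma^n)$. For every sufficiently large $n$, there is such an instance on which every execution has ratio $\Omega(n^{-2}\Gamma^n)$.

For arbitrary attributes and thresholds, the ratio is $O(\gamma^n)$.

The logarithmic saving in Theorem 2 depends on the weights being score gaps.

**Proposition 3 (Unrestricted weights).** Fix $\rho>1$ and allow arbitrary pair weights in $[1,\rho]$. Then the supremum of $d_{\rm FBS}/d^*$ is $\rho$.

Appendix C contains the proofs.

## 7 Conclusions

We determined how far the weighted guarantees of FBS can be improved. For integer scores, the bound $n-1$ improves to order $\sqrt n$ and no further. For arbitrary scores, the bound $\rho$ improves to order $\rho/\log\rho$ and no further. In both cases the obstruction is a small set of items that FBS itself moves between the pairs it should be swapping.

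**Limitations.** (i) The lower bounds concern FBS and are not hardness results for Problem 1. (ii) We have not optimized the constants or the size of the counterexample. (iii) For arbitrary attributes, we only locate the exponential base between $\Gamma$ and $\gamma$. (iv) The instances are adversarial and are consistent with the good empirical behaviour reported in [1].

# Technical Appendix

## A Proofs of Sections 3 and 4

**Proof of Observation 1.** (a) A swap changes the relative order of one pair only, and puts its larger attribute first. A pair in that order is never an ascent, so it keeps that order. An ascent has therefore never been swapped, and its items are in their original order.

(b) The attribute is larger at the end of the segment than at its start, so it increases at some step.

(c) The quantity $N_\nearrow(r)$ equals $N$, minus the number of inverted good pairs, plus the number of other inverted pairs. Feasibility requires a decrease of at least $K$, so at least $K$ good pairs are inverted. A decrease of exactly $K$ is feasible, because the parity term in $\Delta^*$ ensures $0\le\Delta(r_s)-2K\le\Delta^*$.

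(d) Bubble-sort the intervals towards decreasing attribute, stop after $K$ swaps, and apply (c). ∎

**Proof of Observation 2.** Bubble-sort the first attribute order into the second. Only pairs on which the two orders disagree are exchanged, so every intermediate order satisfies the constraints. Each exchange changes $N$ by one. ∎

**Proof of Lemma 1.** Consider the execution up to its first crossing swap. During this time each cell occupies its original positions. The first crossing swap therefore exchanges the items at positions $p$ and $p+1$, for some cut $p$.

Consider the ladder at $p$. Say that an even rung has *arrived* once it has occupied position $p$, and an odd rung once it has occupied position $p+1$.

*Step 1: until $z_k$ arrives, there is an ascent of weight at most $bF_k$.* Let $k$ be even; the odd case is symmetric. We show by induction on time that, until $z_k$ arrives, it is not inverted with any item of smaller index.

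Assume this holds now. The right neighbour $v$ of $z_k$ lies in the same cell and satisfies $z_k<v\le p$. By (L1), $(z_k,v)$ is an ascent of weight at most $bF_k$. The next swap therefore costs at most $bF_k$. Again by (L1), every good pair $(u,z_k)$ inside the cell has weight greater than $bF_k$. No such pair is swapped next, which completes the induction.

*Step 2: the cost of crossing.* A swap inside a cell can replace the item at position $p$ only by one of smaller index. Likewise, it can replace the item at position $p+1$ only by one of larger index. Hence, once two rungs $z_j$ and $z_{j+1}$ have both arrived, the pair at positions $p,p+1$ always has weight at least
$$bF_j+bF_{j+1}+(x_{p+1}-x_p)>bF_{j+2}.\tag{3}$$

*Step 3: all rungs arrive first.* Suppose some rung has not arrived when the crossing swap occurs, and let $z_k$ be the one with smallest $k$. By Step 1, the swap costs at most $bF_k$. If $k\ge4$, this contradicts (3) with $j=k-2$. If $k=2$, it contradicts (L3). If $k=3$, the item at position $p$ has index at most $z_2$, and (L3) is contradicted again.

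So all rungs have arrived, and (3) with $j=t-1$ proves the lemma. ∎

## B Proofs of Section 5

### B.1 Proof of Lemma 2 (Square law)

**Setup.** This paragraph applies to arbitrary scores and is reused in Appendix C. Let $r$ be the ranking just before the $k$-th swap, and put $D=w_{(k)}$. Call a pair *short* if its weight is at most $D$, and *long* otherwise. Let $\Lambda$ be the number of long inversions of $r$, and let $\lambda(i)$ count those that involve $i$, so that $\sum_i\lambda(i)=2\Lambda$. Let $X$ be the set of short good pairs that are not inverted. There are at least $k$ short good pairs, and exactly $k-1-\Lambda$ of them are inverted. Hence
$$|X|>\Lambda.\tag{4}$$

Now take integer scores, and let $(u,v)$ be an ascent of $r$. Each item $z$ with $u<z<v$ either precedes $u$ or follows $v$. It thus yields an inversion $(u,z)$ or $(z,v)$. Since $r$ has $k-1$ inversions, $v-u\le k$. This proves $c_k\le k$, and $c_k\le n-1$ is trivial.

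Suppose that $c_k>78D^2$. We contradict (4).

*Step 1: there are few ascents.* By the argument above, each ascent yields at least $78D^2$ inversions. At most $2D$ of them are short, so at least $76D^2$ are long. An inversion $(i,j)$ with $i<j$ can come only from an ascent whose left item is $i$ or whose right item is $j$, so it is counted at most twice. The number of ascents is therefore at most $\Lambda/(38D^2)$.

*Step 2: pairs with a heavy item.* Call $i$ *heavy* if $\lambda(i)\ge8D$, and *light* otherwise. There are at most $\Lambda/(4D)$ heavy items, and each is in at most $2D$ short pairs. So at most $\Lambda/2$ pairs of $X$ contain a heavy item.

*Step 3: pairs of light items.* The displacement $r(i)-i$ equals the number of inversions of $i$ with larger items, minus the number with smaller items. Each of these two counts is at most $\lambda(i)+D$. A light item thus has $|r(i)-i|<9D$.

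Let $(i,j)\in X$ consist of light items. By Observation 1(b), there is an ascent at positions $p,p+1$ with $r(i)\le p<r(j)$. Then
$$p-10D<j-D\le i<p+9D.$$
For a given ascent, this leaves at most $19D$ choices of $i$, and then at most $D$ choices of $j$. By Step 1, there are at most $\Lambda/2$ such pairs.

Steps 2 and 3 give $|X|\le\Lambda$, contradicting (4). ∎

### B.2 Proof of Proposition 1 (Few swaps)

Choose $t$ with $F_t<K\le F_{t+1}$, and put $p=\lfloor n/2\rfloor-1$ and $h=\lceil\sqrt K\rceil$. For $K_0$ large enough, $t\ge3$ and the rungs fit in the two cells. Take a two-cell instance with the additional constraints
$$a(L_i)<a(R_j)\qquad(0\le i<h,\ 1\le j\le h).$$

*Tuning.* First put the whole left cell below all $R_j$ with $j\ge1$. Then
$$N\ge(p+1)(n-p-1)=\lfloor n^2/4\rfloor\ge\left\lceil\tfrac12\tbinom n2\right\rceil+K,$$
where the last step uses $K\le n/5$ and $n\ge15$.

Next raise the plain items $L_i$ with $i\ge h$ above all other items. They are already at the top of their cell's order, so all constraints still hold. Every good pair now contains a rung, the item $R_0$, or an item $L_i$ with $i<h$. Hence $N\le(t+h)n<\frac12\binom n2$ for $K_0$ large enough.

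By Observation 2 and (1), some order satisfying the constraints needs exactly $K$ swaps at $\psi=1$.

*The optimum.* The interval from $L_{h-1}$ to $R_h$ has diameter $2h$ and contains at least $h^2\ge K$ good pairs. By Observation 1(d), $d^*\le2hK\le4K^{3/2}$.

*The cost of FBS.* By Lemma 2, each of its swaps costs at most $K\le F_{t+1}$. By Lemma 1, none is crossing. Put $\theta=K/196$. Counting the pairs that contain $R_0$ and using (2), the cells contain at most
$$\theta+6\sqrt{K\theta}\le7\sqrt{K\theta}=K/2$$
good pairs of weight at most $\theta$. At least $K/2$ swaps cost more than $\theta$, so $d_{\rm FBS}\ge K^2/392$. ∎

### B.3 Proof of Proposition 2 (Many swaps)

**Setup.** The hypothesis implies $n\ge2\cdot10^5$. Consecutive terms of $F_6,F_8,F_{10},\dots$ have ratio less than 3. We can therefore choose an odd $t$ such that $M=F_{t+1}$ satisfies
$$\frac{n^2}{3000K}<M\le\frac{n^2}{1000K}.\tag{5}$$
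In particular, $1000/3<M\le n/200$.

Divide the first $qM$ items into $q=\lfloor n/M\rfloor$ cells of length $M$, and call the remaining items *leftovers*. Number the items of each cell by the offsets $0,\dots,M-1$. Every cell contains:

- odd rungs at the offsets $F_3,F_5,\dots,F_t$, the last of which is its *gate*;
- even rungs at the offsets $M-1-F_k$, for $k=2,4,\dots,t-1$;
- two *walls*, namely the item at offset $0$ and the even rung at offset $M-1-F_{t-1}=F_t-1$.

The rung offsets are distinct, because the other even rungs have offset at least $F_t+F_{t-2}-1>F_t$. Consecutive walls are $F_t-1$ or $F_{t-1}+1$ apart, and both numbers lie between 4 and $F_t$. The items of a cell other than its walls are its *residents*.

Put $T_1=\lfloor n/20\rfloor$. We impose four conditions on the attribute.

- **(A1)** Walls and leftovers lie below all residents. Among themselves, their attributes decrease with the index.
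- **(A2)** The residents of each cell are in standard order.
- **(A3)** The residents of a cell that ends before item $T_1$ lie above the residents of all later cells.
- **(A4)** Among the cells contained in $(n/2,n]$, the residents of a later cell lie above those of an earlier cell.

Leftovers belong to no good pair. They never move, and we ignore them when following an execution. A wall lies below every earlier item, so it can only be the left item of a good pair. In particular, walls keep their relative order.

Every cut has a ladder of height $t$ and unit 1. Indeed, the even rung at offset $F_t-1$ has the smallest attribute in its cell. For each other even rung $z_k$, the walls of its cell are more than $F_k$ away. So (L1) and (L2) follow from the standard order. Condition (L3) holds because each cell starts with a wall.

**Lemma 5 (Walls keep the cuts closed).** For every integer $T\ge M$ and every cut $p\ge T$, the following hold in $\sigma_T$.

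(a) Every resident of index at most $p$ precedes every resident of index greater than $p$.

(b) Every resident of index at most $p$ precedes every wall with index in $[p-T,p]$.

*Proof.* We first show that (a) implies (b), for the same $T$ and $p$. Suppose a wall $u\in[p-T,p]$ precedes a resident of index at most $p$. Let $z$ be the first resident after $u$ in the ranking. By (a), $z\le p$. The item immediately before $z$ is a wall $u'$, and $u'\ge u$ because walls keep their order. Then $(u',z)$ is an ascent of weight $z-u'\le T$, contrary to the definition of $\sigma_T$.

We now prove (a) by induction on $T$. By Lemma 1, no crossing swap occurs before $\sigma_M$, which gives the base case. Moreover, $\sigma_M$ has no ascent inside a cell, so each gate is then first in its cell. By Observation 1(a), from then on a gate precedes all other residents of its cell.

Assume the statement for $T$, and let $p\ge T+1$ be a cut. The interval $[p-T,\ p-T+F_t-1]$ lies in $[1,p]$ and has $F_t$ items, so it contains a wall $u$. Let $v=p+1+F_t$ be the gate of the next cell. In $\sigma_{T+1}$:

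1. All residents of index at most $p$ precede $u$, by (b) for $T$ and Observation 1(a).
2. The wall $u$ precedes $v$, because $v-u\ge T+2$.
3. The gate $v$ precedes the other residents of its cell.

So all residents of index at most $p$ precede all residents of the next cell. Applying this to $p$ and to every later cut proves (a) for $T+1$. ∎

**FBS stops before $\sigma_{T_1}$.** There are at least $n/(2M)$ cuts $p\ge T_1$. Fix one, and consider the walls $p-jM+1$ with $2\le j\le T_1/M$. Their number is at least $T_1/M-2\ge n/(30M)$.

By Lemma 5(b), each of these walls is inverted in $\sigma_{T_1}$ with all $M-2\ge3M/4$ residents of the cell ending at $p$. Different cuts give different pairs. By (5), $\sigma_{T_1}$ has at least
$$\frac n{2M}\cdot\frac n{30M}\cdot\frac{3M}4=\frac{n^2}{80M}>K$$
inversions. The $K$ pairs swapped by FBS are therefore among the inversions of $\sigma_{T_1}$.

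**The cost of FBS.** By (A3), a good pair of residents from different cells is separated by a cut $p\ge T_1$. By Lemma 5(a), FBS does not swap it. Every swapped pair thus contains a wall or consists of two residents of one cell.

For $\theta\le n$, inequality (2) bounds the number of such good pairs of weight at most $\theta$ by
$$2q\theta+6q\sqrt{M\theta}\le8q\sqrt{n\theta}.$$
By (5), $q\le3000K/n$. For $\theta=n/48000^2$, the bound is at most $K/2$. Hence $d_{\rm FBS}\ge K\theta/2=\Omega(Kn)$.

**The optimum.** Put $h=\lceil\max\{\sqrt n,\,40K/n\}\rceil$, so that $h+M\le n/100$. The cells in (A4) cover at least $0.49n$ items. Divide them into consecutive groups of $2\lceil h/M\rceil$ cells, discarding an incomplete last group. A group has at most $2(h+M)$ items, so there are at least $n/(5(h+M))$ groups.

In each group, take the interval formed by the $h$ items on either side of the middle cut. Each side has at least $h/2$ residents, so by (A4) the interval contains at least $h^2/4$ good pairs. These intervals contain at least
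$$\frac{nh^2}{20(h+M)}\ge K$$
good pairs in total, because $nh^2\ge40Kh$ and $nh^2\ge n^2\ge40KM$. By Observation 1(d), $d^*\le2hK$.

**Tuning.** It remains to find an order that satisfies (A1)–(A4) and needs exactly $K$ swaps at $\psi=1$. We describe two extreme orders, treating the residents of each cell as a block.

In the first, the cells of (A3) are on top, in decreasing order, and all other cells are in increasing order. The latter contain at least $0.9n$ residents. Hence $N\ge\frac12(0.9n)(0.9n-M)\ge0.4n^2$.

In the second, the cells of (A4) are at the bottom, in increasing order, and all other cells are in decreasing order. A good pair now contains a wall, lies in one cell, or lies in $(n/2,n]$. Hence $N\le2qn+nM/2+n^2/8<0.14n^2$.

The number $\lceil\frac12\binom n2\rceil+K$ lies between these values. Observation 2 and (1) complete the proof. ∎

### B.4 Proof of Theorem 1 (Tight ratio for integer scores)

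*Upper bound.* Taking the geometric mean of the bounds in Lemma 2 gives
$$c_k\le\sqrt{78\min\{K,n\}}\;w_{(k)}.$$
Summing over $k$ yields $d_{\rm FBS}\le9\sqrt{\min\{K,n\}}\,\mathrm{LP}$.

There are at most $n$ pairs of each weight, so $w_{(k)}\ge k/n$ and $\mathrm{LP}\ge K^2/(2n)$. Since $d_{\rm FBS}\le Kn$, we also have $d_{\rm FBS}\le(2n^2/K)\,\mathrm{LP}$.

*Lower bound.* Propositions 1 and 2 cover $K_0\le K\le n^2/10^6$. Outside this range, $B(n,K)$ is bounded by an absolute constant, so any instance with the given $K$ and $\psi=1$ suffices. One exists by Observation 2, applied with no constraints. ∎

## C Proofs of Section 6

### C.1 Proofs of the growth bounds

**Proof of Lemma 3.** We maintain an interval $I=[x_i-\alpha,\ x_j+\beta]$, starting with $\alpha=\beta=E$. Whenever an item is swapped with $i$ or $j$, we extend $I$ minimally so that it covers the class of that item. Before the $k$-th swap, $I$ grows at most $m$ times.

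Consider an item currently ranked between $i$ and $j$. Either its index lies between $i$ and $j$, or it has been swapped with one of them. In both cases its coordinate is in $I$. By Observation 1(b), each swap up to and including the $k$-th costs at most the current length
$$|I|\le\alpha+\beta+E.$$

A newly covered class therefore lies within distance $\alpha+\beta+2E$ of $[x_i,x_j]$. Its diameter is less than $|I|$, so it extends $I$ on one side only.

Put $\hat\alpha=\alpha+2E$ and $\hat\beta=\beta+2E$. Both start at $3E$, and each extension replaces one of them by at most their sum. By induction, after $m$ extensions,
$$\max\{\hat\alpha,\hat\beta\}\le3E\,F_{m+2}\qquad\text{and}\qquad\hat\alpha+\hat\beta\le3E\,F_{m+3}.$$
Finally, $c_k\le|I|\le\hat\alpha+\hat\beta$. ∎

**Proof of Lemma 4.** Use the setup of Appendix B.1, with $D=w_{(k)}\ge1$. Since $w_{\min}=1$, each item is in at most $2D$ short pairs.

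Suppose $c_k>2^{9D}$. Take $(i,j)\in X$, and let $m$ be the number of items swapped with $i$ or $j$ so far. If $m\le8D$, then Lemma 3, with singleton classes and $E=D$, gives
$$c_k\le3D\gamma^{8D+2}\le8D\cdot47^D\le376^D<2^{9D}.$$
So $m>8D$. At most $4D$ of these swaps are short, and hence $\lambda(i)+\lambda(j)>4D$. Summing over $X$,
$$4D\,|X|\le2D\sum_i\lambda(i)=4D\Lambda.$$
This contradicts (4). ∎

### C.2 An all-ascending family

Fix integers $b,\ell\ge2$ and $e\ge0$ with $\lceil e/2\rceil<b$, and put $t=2\ell+1$. Take an all-ascending instance with $\psi=1$ and two cells, separated by the gap $x_{p+1}-x_p=2b$. Measuring distances from its end nearest the cut, each cell contains:

- $b$ *core* items, at distances $0,\dots,b-1$;
- $\ell$ rungs, at distances $bF_k$ with $2\le k\le t$, where $k$ is even on the left and odd on the right;
- *extra* items, at the consecutive integer distances just below that of its outermost rung, $\lfloor e/2\rfloor$ on the left and $\lceil e/2\rceil$ on the right.

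There are $n=2b+2\ell+e$ items, and $K=\lfloor\frac12\binom n2\rfloor$. The spread is $b(F_{t+1}+2)$.

For $k\ge4$ we have $bF_k-2bF_{k-2}=bF_{k-3}\ge b>\lceil e/2\rceil$. So every item further from the cut than a rung $z_j$, on the same side, is more than $bF_j$ away from it. Since the instance is all-ascending, this gives (L1) and (L2). The gap $2b$ gives (L3).

All weights inside cells are at most $bF_t$. By Lemma 1, both cells are completely reversed before the first crossing swap. This takes $\lfloor(n-1)^2/4\rfloor\le K$ swaps, so
$$\text{FBS swaps every pair that lies inside a cell.}\tag{6}$$
The $2b$ core items form an interval of diameter less than $4b$. By Observation 1(d),
$$\tbinom{2b}2\ge K\quad\Longrightarrow\quad d^*\le4bK.\tag{7}$$

### C.3 Proof of Theorem 2 (Tight ratio in the weight spread)

*Upper bound.* Scale so that $w_{\min}=1$. Then $c_k\le\rho$ and $w_{(k)}\ge1$. If $c_k\ge4$, Lemma 4 and the monotonicity of $y/\log_2y$ on $[4,\infty)$ give
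$$\frac{c_k}{w_{(k)}}\le\frac{9c_k}{\log_2c_k}\le\frac{9\rho}{\log_2\rho}.$$
If $c_k<4$, the same bound on $c_k/w_{(k)}$ is trivial. Sum over $k$ and use $\mathrm{LP}\le d^*$.

*Lower bound.* In Appendix C.2, take $b=6\ell$ and $e=2\ell$, and write $\rho_\ell=b(F_{t+1}+2)$ for the spread. Then $n=16\ell$ and
$$K=64\ell^2-4\ell\le72\ell^2-6\ell=\tbinom{2b}2.$$
By (7), $d^*\le256b\ell^2$.

By (6), FBS swaps each of the $b$ right core items with each of the $\ell$ right extra items. Each such swap costs at least $b(F_t-2)\ge0.3\rho_\ell$, as $t\ge5$. Since $\rho_\ell\ge2^\ell$,
$$\frac{d_{\rm FBS}}{d^*}\ge\frac{0.3\,\rho_\ell}{256\,\ell}\ge\frac{\rho_\ell}{1000\log_2\rho_\ell}.$$

Finally, $\rho_{\ell+1}\le5\rho_\ell$. For $\rho\ge\rho_2$, the largest $\ell$ with $\rho_\ell\le\rho$ gives the claim. For smaller $\rho$, the claimed bound is a constant, and three equally spaced items suffice. ∎

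### C.4 Proof of Theorem 3 (Exact exponential rate)

*Lower bound.* In Appendix C.2, take
$$b=\left\lceil\frac n{2\sqrt2}\right\rceil+1,\qquad\ell=\lfloor n/2\rfloor-b,\qquad e=n\bmod2.$$
Then $\binom{2b}2\ge n^2/4\ge K$, so (7) gives $d^*\le bn^2$. By (6), $d_{\rm FBS}\ge bF_t$. Since $t=2\ell+1\ge(1-1/\sqrt2)n-4$, the ratio is at least $F_t/n^2=\Omega(n^{-2}\Gamma^n)$.

*Upper bound.* Here $K=\lfloor\frac12\binom n2\rfloor$. Put $D=w_{(K)}$, so that $d^*\ge D$. Split the list wherever $x_{i+1}-x_i>D$. This gives some number $g$ of classes, each of diameter at most $nD$.

The $K$ lightest pairs lie inside classes. A partition into $g$ nonempty classes has at most $\binom{n-g+1}2$ pairs inside classes. Hence $n-g+1\ge\sqrt{2K}\ge n/\sqrt2-1$, that is,
$$g\le(1-1/\sqrt2)\,n+2.$$
Before each of the $K$ swaps, one of the $K$ lightest pairs is not yet inverted. Lemma 3 with $E=nD$ gives $c_k\le3nD\,F_{g+3}$. Therefore
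$$d_{\rm FBS}/d^*\le3nK\,F_{g+3}=O(n^3\Gamma^n).$$

*Arbitrary attributes and thresholds.* Before the $k$-th swap, some good pair of weight at most $w_{(k)}$ is not inverted. Apply Lemma 3 with singleton classes, $E=w_{(k)}$ and $m\le n-2$. This gives $c_k\le3F_{n+1}w_{(k)}$, so $d_{\rm FBS}\le3F_{n+1}d^*$. ∎

### C.5 Proof of Proposition 3 (Unrestricted weights)

The upper bound is that of [1]: $d_{\rm FBS}\le\rho K$ and $d^*\ge K$.

For the lower bound, take an all-ascending instance with $\psi=1$ and fix $0<\varepsilon<\rho-1$. Let $Z$ be the shortest suffix of the list with $\binom{|Z|}2\ge K$, so that $\binom{|Z|}2<K+n$. Give weight $\rho$ to pairs of consecutive items of $Z$, weight 1 to the other pairs inside $Z$, and weight $\rho-\varepsilon$ to all remaining pairs. Making $K$ swaps inside $Z$ shows that $d^*\le K+n\rho$.

The first swap of FBS inside $Z$ must exchange consecutive items, so it costs $\rho$. Suppose that a pair $i<j$ with $i\notin Z$ is not yet inverted. The segment from $i$ to $j$ then contains an ascent of weight $\rho-\varepsilon$: take its first step into $Z$, or any of its ascents if it avoids $Z$.

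So all pairs not inside $Z$ are swapped before any pair inside $Z$. There are at least $K-n$ of them, and therefore
$$\frac{d_{\rm FBS}}{d^*}\ge\frac{(K-n)(\rho-\varepsilon)}{K+n\rho}.$$
Since $K=\Theta(n^2)$, the right-hand side tends to $\rho-\varepsilon$ as $n\to\infty$. ∎
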